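# Which environments make toolbox adaptation tractable? A dichotomy for hereditary constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Adapting a toolbox of simple heuristics to an environment is NP-hard, which raises the question of what constraints on environments would make it feasible. We answer this question for every hereditary constraint (one that survives the deletion of situations and events) over a fixed finite set of actions. The task is to come within $\varepsilon$ of the best toolbox with $k$ cues, in time that is fixed-parameter tractable in $k$ and $1/\varepsilon$. Suppose the constraint forbids at least one finite pattern in each conflicting family of situation types, meaning a family that no single action satisfies. Then a toolbox with $O(k^3/\varepsilon)$ cues can be found. For every other hereditary constraint, $2^{o(k)}$ cues do not suffice unless Clique has a randomized fixed-parameter algorithm, even if a perfect toolbox with $k$ cues is promised. Under that promise, $(1/\varepsilon)^{O(k)}$ cues always suffice, so the exponential dependence on $k$ is tight. The same dichotomy holds for single fast-and-frugal trees, that is, for decision lists.

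**Keywords** Ecological rationality · Adaptive toolbox · Frugality · Decision lists · Parameterized approximation · Dichotomy

## 1 Introduction

On the Adaptive Toolbox theory, people do well because their simple heuristics fit the structure of their environment. That structure has two jobs. It must allow a small toolbox to succeed, and it must allow evolution or learning to find one.

Rich et al. (2021), building on Otworowska et al. (2018), showed that the two jobs come apart. Adapting a toolbox is NP-hard, even when a good toolbox is known to exist and the environment changes slowly. They called for research into the constraints under which adaptation would be tractable.

Such research could test candidate constraints one at a time. We instead classify all *hereditary* constraints at once. These are the constraints that continue to hold when situations or events are removed. Examples include bounds on how many events occur together, on how much situations differ, and on the number of underlying dimensions along which they vary.

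We also give adaptation two freedoms that a satisficer should have. It may fall $\varepsilon$ short of the best toolbox with $k$ cues, and it may use more than $k$ cues. We ask how many cues a fixed-parameter tractable process needs.

For a fixed set of actions, there are two cases. If the constraint excludes some finite pattern wherever the demands of situations conflict, then $O(k^3/\varepsilon)$ cues suffice. It does not matter which pattern is excluded, and the process need not know it. In the remaining case, under a standard complexity assumption, the number of cues cannot be kept subexponential in $k$. This is so even when a perfect toolbox with $k$ cues exists.

Several lines of earlier work bear on this result. Fast-and-frugal trees are the decision lists of Rivest (1987) with one literal per rule, and toolboxes are the decision trees of rank at most two of Ehrenfeucht and Haussler (1989). Both can be fitted in polynomial time when a perfect fit exists and size is ignored.

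When size matters, Hancock et al. (1996) proved that the length of a perfectly fitting list is hard to approximate within $2^{\log^{\delta} n}$ for every $\delta<1$, unless NP has quasipolynomial algorithms. Koch et al. (2024) ruled out every constant factor for learning decision trees. Dhagat and Hellerstein (1994) find lists whose length is exponential in the number of alternations of the target. Klivans and Servedio (2006) obtain subexponential sample bounds, but with threshold hypotheses and in time that is not fixed-parameter tractable. We know of no earlier lower bound exponential in $k$ for lists that need only fit approximately.

On the positive side, Ordyniak et al. (2024) give exact fixed-parameter algorithms for data whose examples differ in few features. The closest precedent for our algorithm is the approximation scheme of Badanidiyuru et al. (2012) for coverage problems of bounded VC dimension. Bounded VC dimension turns out to be too strong a requirement for toolboxes. The dividing line is a weaker one that depends on which actions are satisfactory.

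### 1.1 Overview

Section 2 defines the adaptation problem and the two kinds of constraint. Section 3 states the results with proof sketches. Section 4 considers objections and consequences. The Appendix contains the full proofs.

## 2 Formalizing constraints on toolbox adaptation

### 2.1 Computational-level theory

We use the model of Rich et al. Fix a set $A$ of $q\ge2$ actions. An *environment* $\Gamma=(E,S,A,D)$ has a set $E$ of events and a finite list $S$ of situations. Each situation $s$ assigns truth values to the events and has a set $D(s)\subseteq A$ of satisfactory actions, which we call its *type*. Different situations may assign the same truth values. A *cue* is an event or its negation.

**Definition 2.1** A *heuristic* is a possibly empty list of cue–action pairs followed by a default action. It outputs the action of the first true cue, or else the default. A *toolbox* has a *selector*, which is a list of the same form with heuristics in place of actions. The *size* of a toolbox is its total number of cue occurrences.

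The ecological rationality $er(T)$ of a toolbox $T$ is the fraction of situations in which its output is satisfactory. Let $\mathrm{opt}_k(\Gamma)$ be the largest value of $er$ among toolboxes of size at most $k$.

For a class $\mathcal C$ of environments and a computable size bound $\sigma$, we study the following problem.

> **Satisficing Toolbox Adaptation**
>
> *Input:* An environment $\Gamma\in\mathcal C$, an integer $k\ge1$, and a tolerance $\varepsilon\in\{1/2,1/3,\dots\}$.
>
> *Output:* A toolbox of size at most $\sigma(k,\varepsilon)$ with $er\ge \mathrm{opt}_k(\Gamma)-\varepsilon$.

The class $\mathcal C$ represents the constraint. It is *hereditary* if it is closed under renaming and under deleting situations or events.

**Definition 2.2** A family of types is *conflicting* if its members are nonempty and no action belongs to all of them. A hereditary class is *wild* if, for some conflicting family, it contains every environment whose types all lie in that family. Otherwise it is *tame*.

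Tameness has a numerical counterpart. A set $I$ of situations is *shattered* by a set of events if every subset of $I$ is the part of $I$ on which one of those events is true.

**Definition 2.3** An action $a$ *errs* in $s$ if $D(s)\neq\emptyset$ and $a\notin D(s)$. The *conflict dimension* of an environment is the largest $d$ such that some set shattered by $E$ contains, for every action, at least $d$ situations in which that action errs.

### 2.2 Illustration

An agent must trust honest strangers and distrust swindlers. Suppose that honest people vary along $r$ underlying traits, and that among honest people every event is a threshold on a weighted sum of these traits. Swindlers may display any pattern of events at all.

These environments form a hereditary class. Its VC dimension is unbounded, because arbitrarily large sets of swindlers can be shattered. But no more than $r+1$ honest people can be shattered, so the conflict dimension is at most $r+1$.

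The regularity among honest people helps in the following way. If two cues agree on nearly all honest people, then someone on whom they disagree can be distrusted at little risk. An adaptation process therefore need not identify the best of many similar cues. It can consult several and act on their disagreement.

## 3 Computational complexity analyses

### 3.1 Primer on parameterized complexity

An algorithm is *fixed-parameter tractable* (FPT) if it runs in time $f(p)\,n^{c}$, where $n$ is the input size, $p$ is the parameter, $f$ is computable and $c$ is constant. This is the standard of tractability proposed for cognitive theories by van Rooij (2008). Exhaustive search among toolboxes of size $k$ fails it, because $k$ appears in the exponent of the number of events.

An *adaptation scheme* is an algorithm for Satisficing Toolbox Adaptation that is FPT in $k$ and $1/\varepsilon$. It may be randomized, in which case it must succeed with probability at least $2/3$. A *promise scheme* need only succeed when $\mathrm{opt}_k(\Gamma)=1$. A size bound is *subexponential* if $\sigma(k,\varepsilon)=2^{o(k)}$ for each fixed $\varepsilon$. Its dependence on $\varepsilon$ is unrestricted.

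Our main assumption is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$.

> **(W)** No bounded-error randomized FPT algorithm decides whether a graph has a clique of size $b$, with $b$ as parameter.

Lin (2021) gave an FPT reduction from this problem to that of distinguishing graphs with a clique of size $b$ from graphs whose cliques all have size less than $b/2$.

One refinement uses the randomized form of the Parameterized Inapproximability Hypothesis (Lokshtanov et al. 2020).

> **(PIH)** For some $\eta>0$, no bounded-error randomized FPT algorithm distinguishes satisfiable binary constraint satisfaction instances from those in which every assignment violates an $\eta$ fraction of the constraints. The parameter is the number of variables.

For every constant $\eta'>0$, Dabrowski et al. (2026, Theorem 35) give an FPT reduction from this problem to instances with exactly one constraint on each pair of variables. Satisfiable instances remain satisfiable. In the other case, no assignment satisfies more than an $\eta'$ fraction of the constraints.

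### 3.2 Tractability and intractability results

**Theorem 3.1 (Dichotomy)** *Let $\mathcal C$ be a hereditary class of environments over a fixed finite set of actions.*

*(a) If $\mathcal C$ is tame, it has a deterministic adaptation scheme with size bound $16k^3/\varepsilon$.*

*(b) If $\mathcal C$ is wild and (W) holds, it has no promise scheme with a subexponential size bound. It does have a polynomial-time promise scheme with size bound $(1/\varepsilon)^{O(k)}$.*

The theorem combines the next four statements.

**Lemma 3.1** *A hereditary class is tame if and only if its conflict dimension is bounded.*

*Proof (sketch)* A large shattered set with many situations of each relevant type contains a copy of every small environment on those types. ∎

**Theorem 3.2** *There is a deterministic algorithm that finds a toolbox of size at most $16k^3/\varepsilon$ with $er\ge\mathrm{opt}_k(\Gamma)-\varepsilon$. On environments of conflict dimension at most $d$, it runs in time $2^{O(k\log^2(k/\varepsilon))}|\Gamma|^{O(1)}$. Only the first hidden constant depends on $q$ and $d$.*

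*Proof (sketch)* A simultaneous version of the Sauer–Shelah lemma sorts the cues into a number of groups that does not depend on $|\Gamma|$. Each group has an action that rarely errs where two of its cues disagree. We guess the group of each cue in an optimal toolbox and replace that cue by a small panel from the group. A unanimous panel nearly always agrees with the unknown cue. A split panel allows us to take the group's safe action. ∎

**Theorem 3.3** *If $\mathrm{opt}_k(\Gamma)=1$, a toolbox of size $(1/\varepsilon)^{O(k)}$ with $er\ge1-\varepsilon$ can be found in polynomial time.*

*Proof (sketch)* Some rule of a perfect list handles far more situations than all earlier rules together. That rule is nearly correct even when placed first. A greedy procedure exploits this in both the selector and the heuristics. ∎

**Theorem 3.4** *Let $\mathcal C$ be wild. Under (W), it has no promise scheme with a subexponential size bound. Under (PIH), this holds even for algorithms that handle only the single tolerance $\varepsilon=1/(1024q^2)$.*

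*Proof (sketch)* We turn a graph into a system of consistency tests. A clique gives a small set of labels that passes all tests. Without a large clique, random thinning ensures that even a much larger set of labels fails a fixed fraction of the tests it touches. We then arrange cues in layers, so that each layer's misleading signals are corrected by the next. Passing sets need the same number of cues in every layer. Failing sets must grow geometrically from layer to layer. Finally, we add a visible task that uses up the selector. ∎

**Corollary 3.1** *Theorems 3.1–3.4 remain true when toolboxes are replaced throughout by single heuristics.*

## 4 Discussion

The classification puts the original hardness proof in a new light. In the environments that Rich et al. construct from Dominating Set, all events are false in every situation that calls for the second action. These environments have conflict dimension zero, so they lie on the tame side. Their difficulty comes from requiring an exact size and an exact score. The difficulty of wild classes survives the relaxation of both requirements.

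### 4.1 Objections

> **The Slack Objection** *The positive result changes the problem by tolerating a loss of $\varepsilon$.*

Some tolerance is needed, even for tame classes. In the environments just described, the events tested by a perfect toolbox form a dominating set. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no FPT algorithm approximates a dominating set of size $k$ within any computable function of $k$ (Karthik et al. 2019). We do not claim that the cubic size bound is optimal.

> **The Slow Change Objection** *A real process meets its environment gradually.*

The hard environments can be presented one situation at a time, and the same toolbox of size $k$ is perfect throughout. Consider a process that starts from scratch, spends FPT time on each arrival, and always holds a toolbox within the required bounds. That process is a promise scheme, so Theorem 3.4 applies to it.

> **The Heredity Objection** *Some environmental structure is statistical and does not survive the deletion of situations.*

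This is a real limit on the classification. Independence of cues, for example, is not hereditary. Theorem 3.2 applies to any class of bounded conflict dimension, but Theorem 3.4 does not exclude tractability on statistical grounds.

### 4.2 Lessons

A toolbox theorist who proposes a hereditary constraint now has a definite test. For each conflicting family of types, she must exhibit one finite environment on those types that the constraint excludes. If she can, adaptation is fixed-parameter tractable with a polynomial loss of frugality. If there is no such environment for some family, then under (W) every scheme suffers an exponential loss.

Passing this test does not show that evolution runs our algorithm, whose constants are large. It removes the worst-case obstacle and leaves the search for a plausible mechanism. The proof suggests one feature to look for: several similar cues whose disagreement is itself treated as a reason to act.

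## A Appendix

Each main result is restated before its proof. Logarithms are to base two. We use the Sauer–Shelah lemma: a family with more than $\sum_{j<d}\binom Nj$ distinct traces on an $N$-element set shatters a subset of size $d$ (Sauer 1972; Shelah 1972).

### A.1 Tame classes

**Lemma 3.1** *A hereditary class is tame if and only if its conflict dimension is bounded.*

*Proof* A wild class contains the environment with $d$ situations of each type in a conflicting family and an event for every subset of these situations. Its conflict dimension is therefore unbounded.

Conversely, take an environment in the class with conflict dimension at least $2^qd$, witnessed by a shattered set $I$. For each action $a$, at least $d$ members of $I$ share a nonempty type $D_a$ that omits $a$. If the dimension is unbounded, one tuple $(D_a)_{a\in A}$ occurs for arbitrarily large $d$. Its types form a conflicting family.

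Let $\Gamma'$ have $m$ situations, $n$ events, and types in this family. Take $d\ge m+n$. Map the situations of $\Gamma'$ injectively into $I$, preserving types, and reserve $n$ further members of $I$. By shattering, some event copies the $i$th event of $\Gamma'$ on the image and is true in exactly the $i$th reserved situation. These $n$ events are distinct. Deleting the other events and all situations outside the image leaves $\Gamma'$. Hence the class is wild. ∎

**Lemma A.1 (Simultaneous shattering)** *Let $X_1,\dots,X_q$ be sets of at most $N$ situations each, where $N\ge2$. Let $P$ be a set of events, any two of which differ somewhere on every $X_i$. For $d\ge1$, put*
$$\lambda=2(2N)^{2d},\qquad r=\lceil qd\log N\rceil+1 .$$
*If $|P|\ge\lambda^{rq}$, then $P$ shatters a set containing at least $d$ members of every $X_i$.*

*Proof* An *$i$-box* is a tuple $(I_1,\dots,I_i)$ with $I_j\subseteq X_j$ and $|I_j|=d$. It is shattered if its union is. We show by induction on $i$ that every $F_0\subseteq P$ with $|F_0|\ge\lambda^{ri}$ shatters an $i$-box. The case $i=0$ is trivial. Let $i\ge1$ and suppose that $F_0$ shatters no $i$-box.

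Consider any $F\subseteq F_0$ with $|F|\ge\lambda$. A *class* consists of the members of $F$ with a given trace on a given $2d$-element subset of $X_i$. There are at most $(2N)^{2d}$ classes. Repeatedly delete a nonempty class that currently has fewer than $|F|/\lambda$ members. At least $|F|/2\ge(2N)^{2d}$ events survive, and their traces on $X_i$ are distinct. They therefore shatter some $2d$-element set $J\subseteq X_i$. For each trace $z$ on $J$, the corresponding class $F_z$ has at least $|F|/\lambda$ members.

Suppose some $(i-1)$-box were shattered by at least half of the $F_z$. The corresponding traces would number at least $2^{2d-1}>\sum_{j<d}\binom{2d}{j}$, so they would shatter a $d$-element subset of $J$. Appending this subset would give a shattered $i$-box. Thus there is no such $(i-1)$-box. By averaging, some $F_z$ shatters at most half as many $(i-1)$-boxes as $F$ does.

Start with $F_0$ and pass to such a class $r$ times. The resulting family has at least $\lambda^{r(i-1)}$ members and shatters at most $N^{qd}/2^r<1$ boxes of length $i-1$. This contradicts the induction hypothesis. ∎

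**Theorem 3.2** *There is a deterministic algorithm that finds a toolbox of size at most $16k^3/\varepsilon$ with $er\ge\mathrm{opt}_k(\Gamma)-\varepsilon$. For fixed $q$ and conflict dimension at most a fixed $d$, it runs in time $2^{O(k\log^2(k/\varepsilon))}|\Gamma|^{O(1)}$.*

*Proof* Measure sets of situations as fractions of $S$. Situations of empty type cost every toolbox the same, so it suffices to compare the measures $\mathrm{err}(T)$ of the sets on which toolboxes err. Put
$$\beta=\frac{\varepsilon}{4k^2},\qquad \gamma=\frac{\varepsilon\beta}{8k}.$$

*Groups.* Let $\mathrm{dist}_a(c,c')$ be the measure of the situations in which $a$ errs and the cues $c,c'$ disagree. This satisfies the triangle inequality. Greedily choose a maximal set $P$ of events that are pairwise more than $\gamma$ apart in every $\mathrm{dist}_a$.

For each action $a$ and each cue $p$ whose event lies in $P$, form the *group* of all cues $c$ with $\mathrm{dist}_a(c,p)\le\gamma$. Call $a$ its *safe action*. By maximality, every cue lies in one of these $2q|P|$ groups.

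We bound $|P|$ by the sampling argument of Dudley (1978). Fix $a$ and draw $N=\lceil2\gamma^{-1}\ln|P|\rceil+2$ random situations. The probability that a given pair in $P$ agrees on all drawn situations in which $a$ errs is at most $e^{-\gamma N}<|P|^{-2}$. So some set $X_a$ of at most $N$ situations in which $a$ errs separates all pairs. Lemma A.1, applied with $d+1$, gives $\log|P|=O(\log^2N)$. Since $\log N=O(\log(1/\gamma)+\log\log(4|P|))$, it follows that $\log|P|=O(\log^2(k/\varepsilon))$.

*Panels.* For each group, start a *panel* with any one of its cues. While some cue of the group contradicts a unanimous panel on a set of measure greater than $\beta$, add that cue. Each addition reduces the measure on which the panel is unanimous by more than $\beta$. The final panel thus has at most $2/\beta$ members. Every cue $c$ in the group has two properties.

1. It contradicts a unanimous panel on measure at most $\beta$.
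2. The situations in which the safe action errs and some panel member disagrees with $c$ have measure at most $2\gamma\cdot2/\beta=\varepsilon/(2k)$.

*Construction.* Let $T^*$ attain $\mathrm{opt}_k(\Gamma)$. Enumerate all possibilities for its shape, its actions, and a group for each of its cues. There are $(2q|P|)^{O(k)}$ possibilities. Build a toolbox for each as follows, and return the best.

Process the nodes in order of evaluation, replacing each by a block. Let the node's group have panel $r_1,\dots,r_u$ and safe action $a$.

- A selector node becomes $u$ selector entries, with cues $r_1,\dots,r_u$. The entry for $r_1$ leads to the rules $\neg r_2\to a,\dots,\neg r_u\to a$, followed by the replacement of the node's heuristic. The other entries output $a$. Thus a split panel outputs $a$, a unanimously true panel enters the heuristic, and a unanimously false panel passes on.
- A heuristic node with action $a'$ becomes the rules $c\to a',\ r_1\to a,\dots,r_u\to a$. Choose $c$ from the group to minimize the errors that this block makes on the situations reaching it.

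Defaults are kept. The size is at most $4k/\beta=16k^3/\varepsilon$, and the running time is as claimed.

*Errors.* Let $T$ be built from the correct guess. Let $Z$ be the set of situations in which some cue of $T^*$ contradicts its unanimous panel. By property 1, $Z$ has measure at most $k\beta$. A situation gets through a block only when the panel is unanimous. Hence, outside $Z$, a situation that reaches a block or a retained default of $T$ also reaches the corresponding node or default of $T^*$.

By property 2, a selector block errs on measure at most $\varepsilon/(2k)$.

For a heuristic block, consider choosing for $c$ the actual cue $c^*$ of $T^*$. If $c^*$ is true and the block errs, then either the situation lies in $Z$ or $T^*$ stops at this node and errs too. If $c^*$ is false, property 2 bounds the errors. The chosen $c$ does no worse than $c^*$. So the block's error exceeds that of its node by at most $k\beta+\varepsilon/(2k)$.

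The retained defaults together add at most $k\beta$ to the errors at the defaults of $T^*$. Summing,
$$\mathrm{err}(T)\le\mathrm{err}(T^*)+(k+1)k\beta+\varepsilon/2\le\mathrm{err}(T^*)+\varepsilon .\qquad ∎$$

### A.2 The exponential upper bound

**Theorem 3.3** *If $\mathrm{opt}_k(\Gamma)=1$, a toolbox of size $(1/\varepsilon)^{O(k)}$ with $er\ge1-\varepsilon$ can be found in polynomial time.*

*Proof* Put $\theta=\varepsilon/4$ and treat defaults as rules with an always-true cue.

We first make an observation. Let $P_j$ count the members of a nonempty set of situations that are stopped by the first $j$ rules of a list with $r$ rules. Given numbers $\theta_j\in(0,1)$, take the largest $j$ with $P_{j-1}\le\theta_jP_j$. It exists because $P_0=0$, and it satisfies $P_j\ge P_r\prod_{i>j}\theta_i$. Rule $j$ stops at least $(1-\theta_j)P_j$ situations. Among the situations in which its cue is true, at most a $\theta_j$ fraction are stopped earlier.

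*Heuristics.* Given a set $R$ of situations, build a list greedily. Among the rules that err on at most a $2\theta$ fraction of the remaining situations they cover, append one that covers the most. Remove the covered situations. Stop when at most $\theta|R|$ remain, when no such rule covers anything, or after $\lceil\theta^{-k-2}\rceil$ steps.

Suppose some heuristic with $h\le k$ cues errs on at most $\theta^{h+3}|R|$ members of $R$. While more than $\theta|R|$ remain, the observation with all $\theta_j=\theta$ gives a rule that stops more than $\theta^{h+2}|R|$ of them. Placed first, it errs on at most a $2\theta$ fraction of what it covers: at most $\theta$ from situations stopped earlier, and at most $\theta$ from the heuristic's own errors. So the procedure ends with at most $\theta|R|$ situations remaining, and its list errs on at most $3\theta|R|$.

*Selector.* While more than $\theta|S|$ situations remain, run this procedure for each cue on the remaining situations in which the cue is true. Among the cues whose list has error rate at most $3\theta$, append one that covers the most, together with its list.

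Let the heuristics of the perfect toolbox have sizes $h_j$. Apply the observation to its selector with $\theta_j=\theta^{h_j+3}$, noting that $\prod_{i>j}\theta_i\ge\theta^{4k}$. It gives a cue that covers at least $\theta^{4k+2}|S|$ remaining situations, on which heuristic $j$ has error rate at most $\theta_j$. This cue qualifies.

There are therefore at most $\theta^{-4k-2}$ selector entries. The total size is $(1/\varepsilon)^{O(k)}$ and the error is at most $4\theta=\varepsilon$. Every step removes a situation, so the time is polynomial. ∎

### A.3 Wild classes

A *test system* has finitely many *slots*, with disjoint sets of *labels*, and at least one *test*. A test $\tau$ joins two slots, its *sides*, and maps the labels of both into a common set. A *solution* chooses one label per slot so that the two images coincide in every test.

A *cell* is a pair $(\tau,r)$, where $r$ is the image of some label under $\tau$. A set $U$ of labels *touches* the cell on a side if it contains a label of that side with image $r$. A cell is *defective* for $U$ if it is touched on exactly one side. The system is *$(\delta,L)$-defective* if, for every $U$ with $|U|\le L$, at least a $\delta$ fraction of the touched cells are defective.

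We need systems in which $L$ can be made arbitrarily large without changing $\delta$ or the numbers of slots and tests. For this we use the local sparsity of random graphs, an idea that goes back to Erdős (1959). Lin (2018) used random threshold graphs in parameterized reductions.

**Lemma A.2 (Thinning)** *Consider a hypergraph in which every edge has $m$ vertices and every vertex lies in $\Delta$ edges. Each vertex $v$ takes values in $\Lambda_v\times[M]$, whose second component is called a tag. Each edge $e$ has a private set $\Omega_e$. Assume*
$$|\Lambda_v|\le M^{1/20},\qquad|\Omega_e|\le M^{m/(20\Delta)}.$$
*A tuple at $e$ consists of an element of $\Omega_e$ and a value for each vertex of $e$. Keep each tuple independently with probability $p=M^{-19m/(20\Delta)}$. If $M$ exceeds a computable function of the hypergraph and of an integer $L'$, then each of the following holds with probability at least $0.99$.*

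*(i) For elements of all the $\Lambda_v$ and $\Omega_e$ fixed in advance, tags can be chosen so that all the resulting tuples are kept.*

*(ii) Any $j$ kept tuples, where $1\le j\le L'$, involve more than $\frac45jm/\Delta$ distinct vertex–value pairs.*

*Proof* Let $Y$ be the edge set.

(i) Let $X$ count the successful choices of tags. The edges in a set $J\subseteq Y$ cover at least $|J|m/\Delta$ vertices. Two independent uniform choices of tags thus coincide on all edges of $J$ with probability at most $M^{-|J|m/\Delta}$. Hence
$$\frac{\mathbb E X^2}{(\mathbb E X)^2}\le\sum_{J\subseteq Y}p^{-|J|}M^{-|J|m/\Delta}=\bigl(1+M^{-m/(20\Delta)}\bigr)^{|Y|}.$$
This tends to 1 as $M$ grows, and Chebyshev's inequality applies.

(ii) Put $u=jm/\Delta$. To specify $j$ tuples involving at most $4u/5$ pairs, choose the pairs, the private elements, and their arrangement into tuples. There are $O(M^{0.84u+0.05u})$ ways, where the constant depends only on the hypergraph and $L'$. Each such collection is kept with probability $M^{-0.95u}$. A union bound finishes the proof. ∎

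We always take $M$ to be the least admissible power of $2^{20\Delta}$, so that $p$ is a power of two.

**Lemma A.3** *Given a graph $G$ and integers $b\ge3$ and $L$, a test system can be built in randomized time $f(b,L)|G|^{O(1)}$, with $f$ computable. Its numbers of slots and tests depend only on $b$. With probability at least $0.99$:*

- *if $G$ has a clique of size $b$, the system has a solution;*
- *if all cliques of $G$ have size less than $b/2$, the system is $(1/(12b^2),L)$-defective.*

*Proof* Apply Lemma A.2 to the complete graph on the *colours* $1,\dots,b$, with $\Lambda_i=V(G)$, one-element private sets, and $L'=3L$. A *point* is a triple consisting of a colour, a vertex of $G$ and a tag. Join two points of different colours if their tuple is kept and their vertices are adjacent in $G$. By (ii), every subgraph of this *thinned graph* with at most $L'$ edges has average degree less than $\frac54(b-1)$.

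The slots are the sets $I$ of one, two or three colours. The labels of $I$ are the cliques of the thinned graph with exactly these colours. There is a test for each pair of slots $I\subset I'$ with $|I'|=|I|+1$. It restricts both labels to $I$. By (i), a $b$-clique of $G$ lifts to the thinned graph, and its subsets form a solution.

Now suppose that all cliques of $G$ have size less than $b/2$, and let $0<|U|\le L$. Let $H$ be the union of the cliques in $U$, and let it have $n$ points. By the degree bound, at least $n/6$ points have degree at most $\frac32(b-1)$ in $H$. We claim that each such point $x$ belongs to the clique $r$ of some defective cell $(\tau,r)$.

Suppose not. Then $U$ is closed under passing to subsets that contain $x$. In particular, $\{x\}$ and all edges of $H$ at $x$ belong to $U$. Also, each member of $U$ that contains $x$ and has at most two points extends within $U$ to every further colour. Thus $x$ has a neighbour in $H$ of every other colour. By its degree, this neighbour is unique for at least $(b-1)/2$ colours.

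Let $y$ and $y'$ be two of these unique neighbours. The edge $\{x,y\}$ extends to a triangle in $U$ whose third point has the colour of $y'$. By uniqueness, that point is $y'$. So the unique neighbours and $x$ form a clique of size greater than $b/2$. It projects to a clique of the same size in $G$, a contradiction.

The clique of a cell has at most two points, so at least $n/12$ cells are defective. The number of touched cells is at most $(b-1)n+(b-2)\cdot\frac58(b-1)n\le b^2n$. ∎

The next lemma is needed only for the statement under (PIH).

**Lemma A.4** *Given $L$ and a binary constraint instance of size $n$ with $b\ge40$ variables and one constraint per pair, a test system can be built in randomized time $f(b,L)n^{O(1)}$, with $f$ computable. Its numbers of slots and tests depend only on $b$. With probability at least $0.98$:*

- *if the instance is satisfiable, the system has a solution;*
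- *if no assignment satisfies more than a $10^{-10}$ fraction of the constraints, the system is $(1/2,L)$-defective.*

*Proof* Form the thinned graph as before, with $L'=(20L)^2$. The colours are now the variables, and adjacency requires the constraint to be satisfied. The slots are the sets of 20 colours. A test joins any two slots that share 19 colours, so each slot lies in $m=20(b-20)$ tests.

Apply Lemma A.2 again, with $L'=L$. Its vertices are the tests, which carry tags only. Its edges are the slots, so $\Delta=2$. The private set of a slot consists of the cliques with its colours. The kept tuples are the labels of the system. A test maps a label to the restriction of its clique to the shared colours, together with its tag for that test.

The condition on private sets asks only that $M^m$ be at least the 40th power of their size. The construction therefore has the stated cost. Two applications of (i) give the first claim.

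For the second claim, we first show that every nonempty set of at most $2b$ points contains a point whose neighbours in the set have fewer than $b/20$ colours. Otherwise, edges within the set join at least $b^2/800$ pairs of colours. Fewer than $b/1600$ colours have more than 3200 points in the set, so at least $b^2/1600$ of these pairs avoid such colours. Choosing a random point of each represented colour then satisfies an expected fraction of at least $1/(800\cdot3200^2)>10^{-10}$ of the constraints, a contradiction.

Let $|U|\le L$. By repeatedly removing a point of least degree, order the points occurring in $U$ so that each point $x$ has a set $N(x)$ of at most $2b$ later neighbours. By the previous paragraph, give each $N(x)$ its own order in which the later neighbours of any member have fewer than $b/20$ colours.

For a label in $U$, let $x$ be the first point of its clique, and let $y$ be the first of the other points in the order on $N(x)$. A test at this slot drops one colour and adds another. Call the test *bad* for the label if it drops the colour of $x$ or $y$, or adds the colour of a later neighbour of $y$ in $N(x)$. The fraction of bad tests is at most
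$$\frac2{20}+\frac{b/20}{b-20}\le\frac15 .$$

Suppose two labels on opposite sides of a test have the same image. If the test drops neither label's $x$ or $y$, then both labels have the same $x$ and $y$. The added colour then belongs to a later neighbour of $y$ in $N(x)$. In every case, the test is bad for one of the two labels.

A label and a test determine a cell, so at most $|U|m/5$ cells are touched on both sides. By (ii), at least $2|U|m/5$ cells are touched. ∎

We now turn a test system into a distribution. Setting cues through shared projections is a familiar device in hardness of learning (see Feldman et al. 2012). Geometric weights along a list go back to Beigel (1994).

**Lemma A.5** *Given a test system with at most $w$ slots and $w$ tests, a rational $\delta\in(0,1]$ and $L\ge2$, one can efficiently sample pairs $(x,y)$, where $x$ assigns truth values to events and $y$ is uniform in $\mathbb Z_q$, such that:*

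*(i) if the system has a solution, some heuristic of size at most $K\log L$ always outputs $y$, where $K$ is computable from $q$, $w$ and $\delta$;*

*(ii) if the system is $(\delta,L)$-defective, every heuristic $F$ of size at most $L$ has $\Pr[F(x)=y]\ge\delta/(256q)$.*

In case (ii), no short heuristic can reliably avoid the value $y$. The environment will penalize exactly this failure.

*Proof* Put $\rho=1-\delta/4$ and $B=32w$. Let $\ell$ be the least integer with $L\rho^{\ell-1}\le\delta/256$. There is an event $(h,a,u,z)$ for every *layer* $h\in\{0,\dots,\ell\}$, value $a\in\mathbb Z_q$, *copy* $u\in[B]$ and label $z$.

For each $h<\ell$, each cell $\omega=(\tau,r)$ and each ordered pair $(j,j')$ of its sides, possibly equal, do the following independently. With probability $\rho^h$, choose a uniform copy $u$ and send the *signal* $(h,\omega,j,j',u)$. This signal makes the following events true:

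- $(h,a,u,z)$ for every $a$ and every label $z$ on side $j$ with image $r$;
- $(h+1,y,u,z')$ for every label $z'$ on side $j'$ with image $r$.

All other events are false. Which signals are sent is independent of $y$.

(i) List the events whose labels belong to the solution, from the highest layer to the lowest, and let $(h,a,u,z)$ output $a$. The size is at most $(\ell+1)qBw\le K\log L$.

A signal affects these events only if $r$ is the common image of the solution's labels under $\tau$. It then affects both of its layers. Some such signal is sent, since $\rho^0=1$. In the highest layer that contains a true listed event, all true listed events therefore have $a=y$.

(ii) Let $Z$ be a set of at most $L$ events in layers below $\ell$. Let $U_{h,u}$ be the set of labels that occur in $Z$ in layer $h$ and copy $u$. Call a signal $(h,\omega,j,j',u)$ *relevant* if $U_{h,u}$ touches $\omega$ on side $j$ or $U_{h+1,u}$ touches it on side $j'$. Call it *blind* if the first holds and the second does not.

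Only relevant signals affect $Z$. A blind signal makes some event of $Z$ true, and its effect on $Z$ does not depend on $y$. Let $g$ and $g'$ be the sums of the probabilities of the relevant and the blind signals, respectively. We claim that
$$g'\ge\delta g/16. \tag{1}$$

Fix $u$, and let $N_h$ count the cells touched by $U_{h,u}$, so that $N_\ell=0$. Layer $h$ has at most $4(N_h+N_{h+1})$ relevant signals. By defectiveness, $U_{h+1,u}$ touches at most $(2-\delta)N_{h+1}$ cell–side pairs. Each side of a cell touched by $U_{h,u}$ yields a blind signal, unless $U_{h+1,u}$ touches that side. So layer $h$ has at least $2N_h-(2-\delta)N_{h+1}$ blind signals.

Put $W=\sum_h\rho^hN_h/B$. The contribution of copy $u$ to $g$ is at most $4(1+1/\rho)W\le8W/\rho$. Its contribution to $g'$ is at least $(2-(2-\delta)/\rho)W=\delta W/(2\rho)$. Summing over $u$ proves (1).

For a prefix of $F$, let $Z$ consist of its events below layer $\ell$. One more event makes at most $4w$ further signals relevant, and so raises $g$ by at most $1/8$. Take the shortest prefix that ends in a negated cue, is the whole list, or has $g\ge1/4$. Then $g\le1/2$.

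With probability at least $1-L\rho^{\ell-1}\ge1-\delta/256$, the signals leave all events of layer $\ell$ mentioned in $F$ false for every $y$. Setting aside the exceptional outcomes, there are two cases.

- The prefix ends in a negated cue or is the whole list. With probability at least $1/2$, no relevant signal is sent. Then $F$ stops at that negated cue or at the default, whatever $y$ is.
- Otherwise the prefix has only unnegated cues and $g\ge1/4$. Any two signals are independent or mutually exclusive. So with probability at least $g'(1-g)\ge\delta/128$, exactly one relevant signal is sent and it is blind. Then $F$ stops within the prefix, at a rule that does not depend on $y$.

In both cases, after subtracting the exceptional probability, the signals alone determine the output with probability at least $\delta/256$. Given such signals, $y$ equals that output with probability $1/q$. ∎

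**Theorem 3.4** *Let $\mathcal C$ be wild. Under (W), it has no promise scheme with a subexponential size bound. Under (PIH), this holds even for the single tolerance $\varepsilon=1/(1024q^2)$.*

*Proof* Identify $A$ with $\mathbb Z_q$. From the conflicting family that makes $\mathcal C$ wild, choose for each action $a$ a type $D_a$ that omits $a$.

Take a test system and draw $(x,y)$ by Lemma A.5. Independently draw a uniform *task* $t\in\mathbb Z_q$. Display it by $q$ new events, of which exactly the $t$th is true. Give the situation $(x,t)$ the type $D_{y+t}$.

*Systems with a solution.* The selector reads $t$. It then runs the heuristic of Lemma A.5(i), with each output $y$ replaced by an action in $D_{y+t}$. This toolbox is always satisfactory and has size at most $k=q+\lceil qK\log L\rceil$.

*Defective systems.* Let $T$ be a toolbox of size at most $L$. We construct a heuristic $F$ of size at most $L$ on $x$ such that, whenever $F(x)=y$, the toolbox errs on $(x,t)$ for some $t$.

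Regard every default as a rule with an always-true task cue. Every list then has a first task cue, and that cue is true for some task. Let $c_1,\dots,c_p$ be the selector's cues before its first task cue. Let that task cue be true for $t_0$ and lead to the heuristic $H_0$. For $i\ge1$, let $c_i$ lead to $H_i$, whose first task cue is true for $t_i$ and has action $a_i$.

The heuristic $F$ begins with the rules $c_i\to a_i-t_i$. It continues with $H_0$, with the task fixed to $t_0$ and each output $a$ replaced by $a-t_0$. Suppose that $F(x)=y$.

- If no $c_i$ is true, then on task $t_0$ the toolbox outputs $y+t_0\notin D_{y+t_0}$.
- If $c_i$ is the first true cue and $H_i$ reaches its first task cue, then on task $t_i$ the toolbox outputs $a_i=y+t_i\notin D_{y+t_i}$.
- If $c_i$ is the first true cue and $H_i$ stops earlier, then the toolbox outputs the same action $a$ for every task. It errs on task $a-y$.

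By Lemma A.5(ii), $T$ errs with probability at least $\delta/(256q^2)$.

*Sampling.* Put $\varepsilon=\delta/(512q^2)$. There are $(q|E|)^{O(L)}$ toolboxes of size at most $L$. Let $\Gamma$ consist of $O(L\log(q|E|)/\varepsilon^2)$ independent situations, with a sufficiently large constant. Then $\Gamma\in\mathcal C$. If the system has a solution, $\mathrm{opt}_k(\Gamma)=1$. If it is $(\delta,L)$-defective, Hoeffding's inequality and a union bound give $\mathrm{opt}_L(\Gamma)<1-\varepsilon$ with probability at least $0.99$.

*The reduction.* Suppose a promise scheme has a subexponential size bound $\sigma$. Given an instance $(G,b)$ of Lin's gap problem, use Lemma A.3 with $\delta=1/(12b^2)$. The numbers $\varepsilon$ and $K$ depend only on $b$ and $q$. As $L$ grows, $k=\Theta(\log L)$, so $\sigma(k,\varepsilon)=L^{o(1)}$. We can therefore compute from $b$ a power of two $L\ge2$ with $\sigma(k,\varepsilon)\le L$.

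Build $\Gamma$ and run the scheme for its allotted time. Accept if it returns a toolbox of size at most $L$ with $er\ge1-\varepsilon$. The total time is FPT in $b$. Yes-instances are accepted with probability above $0.6$, and no-instances with probability below $0.1$. Repetition gives a bounded-error algorithm, contradicting (W).

Under (PIH), use Lemma A.4 instead, solving instances with $b<40$ by exhaustive search. Now $\delta=1/2$, so only the tolerance $\varepsilon=1/(1024q^2)$ is ever requested. ∎

Theorem 3.1 follows from Lemma 3.1 and Theorems 3.2–3.4.

**Corollary 3.1** *Theorems 3.1–3.4 remain true when toolboxes are replaced throughout by single heuristics.*

*Proof* In Theorem 3.2, enumerate only shapes without selector nodes. In Theorem 3.3, use only the procedure for heuristics. In Theorem 3.4, omit the task and give $x$ the type $D_y$. A heuristic then errs whenever it outputs $y$, so Lemma A.5 applies directly. ∎
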